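\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,natbib,parskip}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\G}{\mathbf{G}}
\newcommand{\GC}{\mathbf{G}^{C}}
\newcommand{\GD}{\mathbf{G}^{C}_{-ij}}
\newcommand{\N}{\mathcal{N}}

\title{Stability of the Complete R\&D Network:\\
A Short Proof with Explicit Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In a linear Cournot model with costless R\&D alliances and quadratic effort costs, \citet{hkm} prove that the complete network is pairwise stable when firms have similar R\&D productivities, and unstable when some firm lags far behind. We give a short, self-contained proof based on one identity between a firm's outputs with and without a link. The proof also makes the thresholds explicit. Let there be $n\ge2$ firms, let the highest productivity be one, and let the R\&D cost coefficient be at least $8/9$, which is weaker than the original cost condition. With payoffs evaluated at the interior equilibrium, the complete network is unstable if some productivity is at most $1/\sqrt{2n-1}$, and stable if all productivities are at least $\sqrt{8/(3n+3)}$.
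\end{abstract}

\section{Introduction}

A firm that enters an R\&D alliance with a competitor obtains the competitor's research and gives away its own. For identical Cournot firms, \citet{gm} show that the network containing every alliance is pairwise stable. \citet{hkm}, henceforth HKM, let R\&D productivity vary across firms. Their main theoretical result (their Proposition~3) gives two thresholds $0<\theta^*\le\theta^{**}<1$ for productivity relative to the industry leader. The complete network is unstable if some firm is below $\theta^*$, and stable if no firm is below $\theta^{**}$.

In this paper, we give a simpler proof of that result. The only earlier proof we know is HKM's own. It derives closed forms for all firms' efforts in the complete network and in the network with one link removed (their Lemmas~1 and~2). It then bounds the resulting profit ratio in two limits, signs its derivative, and applies the intermediate value theorem to obtain a threshold for each pair of firms (their Lemma~3). Finally, it builds $\theta^*$ and $\theta^{**}$ from maxima and minima of these thresholds.

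We describe each firm instead by the research it does \emph{not} receive. All fully connected firms then visibly have the same output, whatever their productivities. The two firms at the ends of the missing link have the same output net of their own research. Substituting these two facts into the demand curve gives the effect of the link on output in one line. Two direct estimates turn this into a comparison of profits. The main proof needs no closed forms for efforts, no limits, no monotonicity argument and no implicitly defined thresholds.

The argument also strengthens the result in three ways. First, the thresholds are explicit and depend only on the number of firms $n$, whereas HKM's depend on the cost coefficient and on the productivity profile being tested. Second, the cost coefficient need only be at least $8/9$, whereas HKM's equilibrium condition grows linearly in $n$. Third, the proof covers $n=2$, whereas HKM's estimates use $n\ge3$. We recover their pair-specific thresholds as a corollary.

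Several ingredients come from earlier work. The relation between effort and output, the profit formula, and the output ratio of two symmetrically placed firms are equations (11), (9) and (12) of HKM. We rederive each of them. Proportionality of effort and output also appears in \citet{klz} and \citet{hkl}. Solving a Cournot model through one common aggregate is a classical device \citep[e.g.,][]{sy}. Our contribution is the identity in Proposition~\ref{prop:output} as a way to organize these facts, together with the estimates in Proposition~\ref{prop:link}.

In related work, \citet{zirulia} and \citet{billand} study R\&D networks in which the benefit of a link depends on the pair that forms it. \citet{sg} give explicit conditions under which dispersed types destabilize the complete graph in a game of peer effects. Their players hold actions fixed when evaluating a link, while here all efforts adjust.

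Section~\ref{sec:model} sets out the model and states the results, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{apx:proofs} contains the proofs. Appendix~\ref{apx:additional}, which the main result does not use, shortens HKM's existence proof for arbitrary networks.

\section{Model}\label{sec:model}

We use HKM's model in its normalized form. The firms are $\N=\{1,\dots,n\}$, with $n\ge2$, and firm $k$ has R\&D productivity $\theta_k\in(0,1]$. The game has three stages.

\begin{enumerate}
\item \textbf{Network Formation.} Costless bilateral links form an undirected network $\G$. Firm $k$ has neighbors $\N_k$ and degree $d_k=|\N_k|$. Its non-neighbors are $\N_{-k}=\N\setminus(\N_k\cup\{k\})$.

\item \textbf{R\&D Investment.} Firm $k$ pays $\phi e_k^2$ for effort $e_k$, which produces research $x_k\coloneqq\theta_ke_k$. Its marginal cost is $c_k=\bar c-x_k-\sum_{l\in\N_k}x_l$.

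\item \textbf{Product Market Competition.} Firms choose quantities $q_k$, and the price is $p=\alpha-\sum_lq_l$, where $\alpha>\bar c$. Firm $k$ earns $\pi_k=(p-c_k)q_k-\phi e_k^2$.
\end{enumerate}

We assume throughout that
\begin{equation}\label{eq:cost}
\phi\ge 8/9 .
\end{equation}
HKM work under $\phi>\underline\phi\coloneqq n[2(n-1)^2+n]/(n+1)^2$. This implies \eqref{eq:cost}, because $2(n-1)^2+n\ge n^2$ gives $\underline\phi\ge n\,[n/(n+1)]^2\ge8/9$. It is convenient to measure productivity by
\begin{equation}\label{eq:t}
t_k\coloneqq\frac{\theta_k^2}{(n+1)\phi},
\qquad\text{so that}\qquad
0<t_k\le\frac{9}{8(n+1)}\le\frac38 .
\end{equation}

\subsection{Equilibrium Characterization}

As in HKM, the equilibrium on a given network is the interior one, that is, the solution of the first-order conditions of the last two stages. We write $q_k^*(\G)$ and $\pi_k^*(\G)$ for its outputs and profits.

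\subsubsection{Market Competition}

The Cournot first-order conditions are $q_k=p-c_k$. Let $u\coloneqq p-\bar c+\sum_lx_l$ be the margin of a firm with access to all research. The first-order conditions and the demand curve become, respectively,
\begin{align}
q_k&=u-\sum_{l\in\N_{-k}}x_l, \label{eq:missing}\\
\alpha-\bar c&=u+\sum_{l\in\N}(q_l-x_l). \label{eq:demand}
\end{align}

\subsubsection{Equilibrium R\&D Efforts}

The Cournot price is $p=(\alpha+\sum_lc_l)/(n+1)$. A unit of $x_k$ lowers $d_k+1$ marginal costs by one, including $c_k$, so it raises $q_k$ by $(n-d_k)/(n+1)$. Firm $k$ maximizes $\pi_k=q_k^2-x_k^2/[(n+1)t_k]$. Its first-order condition and the resulting profit are
\begin{equation}\label{eq:foc}
x_k=(n-d_k)\,t_k\,q_k,
\qquad
\pi_k=\left[1-\frac{(n-d_k)^2t_k}{n+1}\right]q_k^2 .
\end{equation}
The objective is strictly concave in $x_k$ exactly when the bracket is positive.

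Let $\GC$ be the complete network and $\GD$ the complete network without the link $ij$. These are the only networks that matter for the stability of $\GC$. In both, $n-d_k\in\{1,2\}$, so the bracket is positive by \eqref{eq:t}. For given $i\ne j$, define
\[
D\coloneqq n+1-\sum_{k\in\N}t_k,\qquad
B\coloneqq1+\sum_{k\ne i,j}(1-t_k),\qquad
\mu\coloneqq\frac{1-2t_i}{1-2t_j},\qquad
\kappa\coloneqq1+2B\mu .
\]

\begin{proposition}[Output with and without a link]\label{prop:output}
Let $n\ge2$ and $\phi\ge8/9$. On each of $\GC$ and $\GD$, the system \eqref{eq:missing}--\eqref{eq:foc} has a unique solution, and its outputs and efforts are positive. Moreover,
\begin{equation}\label{eq:key}
\frac{q_i^*(\GC)}{q_i^*(\GD)}=1-\frac{3t_i-\kappa t_j}{D}.
\end{equation}
\end{proposition}

The term $3t_i$ reflects what firm $i$ gains by withholding its research from $j$. The term $\kappa t_j$ reflects what it loses by giving up the research of $j$. The weight $\kappa$ is of order $n$, which is why a partner can be far less productive and still be worth keeping.

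\subsubsection{R\&D Network Formation}

No link can be added to $\GC$. It is therefore pairwise stable \citep{jw} if and only if $\pi_i^*(\GC)\ge\pi_i^*(\GD)$ for every ordered pair $i\ne j$. Define
\[
\theta^*\coloneqq\frac1{\sqrt{2n-1}},
\qquad
\theta^{**}\coloneqq\sqrt{\frac{8}{3(n+1)}} .
\]
For every $n\ge2$, these satisfy $0<\theta^*<\theta^{**}<1$.

\begin{proposition}[Incentive to sever a link]\label{prop:link}
Let $n\ge2$, $\phi\ge8/9$ and $i\ne j$.
\begin{enumerate}[label=(\roman*)]
\item If $\theta_j\le\theta^*\theta_i$, then $\pi_i^*(\GC)<\pi_i^*(\GD)$.
\item If $\theta_j\ge\theta^{**}\theta_i$, then $\pi_i^*(\GC)>\pi_i^*(\GD)$.
\end{enumerate}
\end{proposition}

By \eqref{eq:foc}, a firm that severs a link spends a larger share of its operating profit on R\&D, so it gains only if its output rises enough. The proof shows that $3t_i-\kappa t_j\ge2t_i$ is enough and that $3t_i-\kappa t_j\le t_i$ is not. The main result follows at once.

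\begin{proposition}[Explicit thresholds for the complete network]\label{prop:main}
Let $n\ge2$ and $\phi\ge8/9$, and take any profile $(\theta_1,\dots,\theta_n)\in(0,1]^n$ with $\max_k\theta_k=1$.
\begin{enumerate}[label=(\roman*)]
\item If $\min_k\theta_k\le\theta^*$, then $\GC$ is not pairwise stable.
\item If $\min_k\theta_k\ge\theta^{**}$, then $\GC$ is pairwise stable.
\end{enumerate}
\end{proposition}

This contains HKM's Proposition~3, with one pair of thresholds serving all profiles and all $\phi\ge8/9$. Since $\theta^{**}/\theta^*<4/\sqrt3$, it also shows that stability is lost when the weakest firm's relative productivity is of order $n^{-1/2}$.

The pair-specific thresholds of HKM's Lemma~3 are not needed above, but they follow easily.

\begin{corollary}[Pair-specific thresholds]\label{cor:pair}
Let $n\ge2$, $\phi\ge8/9$ and $i\ne j$, and fix all productivities except $\theta_j$. There is a unique $\theta_{ij}^*\in(\theta^*\theta_i,\,\theta^{**}\theta_i)$ such that, for all $\theta_j\in(0,1]$,
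\[
\pi_i^*(\GD)>\pi_i^*(\GC)\iff\theta_j<\theta_{ij}^* .
\]
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

Writing outputs in terms of missing research reduces the stability of the complete network in HKM's model to one identity and two estimates. For $\phi\ge8/9$, the resulting thresholds depend only on the number of firms, and both tend to zero at rate $n^{-1/2}$. We have not optimized their constants. HKM's simulation findings on assortative networks and welfare are outside the scope of this paper.

\appendix

\section{Proofs}\label{apx:proofs}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:output}}]
For a fully connected firm $k$, equations \eqref{eq:missing} and \eqref{eq:foc} say that $q_k=u$ and $x_k=t_ku$. On $\GC$, equation \eqref{eq:demand} is therefore $\alpha-\bar c=Dq_i$, with $D>0$.

On $\GD$, the equations for firms $i$ and $j$ are
\[
x_i=2t_iq_i,\qquad x_j=2t_jq_j,\qquad u=q_i+x_j=q_j+x_i .
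\]
Thus $q_j-x_j=q_i-x_i=(1-2t_i)q_i$, which gives $q_j=\mu q_i$ and $u=(1+2\mu t_j)q_i$. The only remaining equation is \eqref{eq:demand}, which reads
\begin{equation}\label{eq:cut}
\alpha-\bar c=Bu+2(1-2t_i)q_i=\bigl(B+2-4t_i+2B\mu t_j\bigr)q_i .
\end{equation}
The coefficient is positive by \eqref{eq:t}. On both networks, then, $q_i$ is uniquely determined and positive, and every other unknown is a fixed positive multiple of it. Since $D=B+2-t_i-t_j$, the coefficient in \eqref{eq:cut} equals $D-3t_i+\kappa t_j$. This proves \eqref{eq:key}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:link}}]
Let $F>0$ be the output ratio in \eqref{eq:key}. By \eqref{eq:foc},
\begin{equation}\label{eq:ratio}
\frac{\pi_i^*(\GC)}{\pi_i^*(\GD)}=\frac{F^2}{\sigma},
\qquad\text{where}\quad
\sigma\coloneqq1-\frac{3t_i}{n+1-t_i}>0 .
\end{equation}
By \eqref{eq:t} and $4n\le(n+1)^2$, we have $\sum_kt_k\le\frac9{32}(n+1)$, so $D>\frac23(n+1)\ge2$. Hence $D<n+1-t_i<\frac32D$. With $y\coloneqq t_i/D<1/4$, this gives
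\[
1-3y<\sigma<1-2y .
\]

(i) Here $t_j\le t_i/(2n-1)$, so $\mu\le1$. As $B\le n-1$, we get $\kappa\le2n-1$ and thus $\kappa t_j\le t_i$. By \eqref{eq:key}, $F\le1-2y$, and so
\[
F^2\le1-4y+4y^2<1-3y<\sigma .
\]

(ii) Here $t_j\ge rt_i$, where $r\coloneqq8/[3(n+1)]<1$. By \eqref{eq:t}, $t_i\le\frac{27}{64}r$. Since $r(16-10r)\le\frac{32}5$,
\[
16t_i-10t_j\le\tfrac{27}{64}\,r(16-10r)<3,
\]
which rearranges to $\mu>\frac58$. Also $B\ge1+\frac58(n-2)$ by \eqref{eq:t}. Therefore
\[
\kappa\ge\frac{25n+22}{32}\ge\frac{3(n+1)}4=\frac2r,
\]
and thus $\kappa t_j\ge2t_i$. By \eqref{eq:key}, $F\ge1-y$, and so $F^2>1-2y>\sigma$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:main}}]
(i) Take $i$ with $\theta_i=1$ and $j$ with $\theta_j\le\theta^*$. By Proposition~\ref{prop:link}(i), firm $i$ gains by severing the link $ij$.

(ii) Every ordered pair satisfies $\theta_j\ge\theta^{**}\ge\theta^{**}\theta_i$. By Proposition~\ref{prop:link}(ii), no firm gains by severing a link.
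\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:pair}}]
Like HKM, we use monotonicity in $\theta_j$. Here it can be read from \eqref{eq:cut}, which gives
\[
F=\frac{B+2-4t_i+2B\mu t_j}{B+2-t_i-t_j}.
\]
As $\theta_j$ rises, $t_j$ and $\mu$ rise while $B$, $t_i$ and $\sigma$ stay fixed. The numerator increases, the denominator decreases, and both are positive. The profit ratio \eqref{eq:ratio} is thus continuous and strictly increasing in $\theta_j$. By Proposition~\ref{prop:link}, it is below one at $\theta^*\theta_i$ and above one at $\theta^{**}\theta_i$. It therefore crosses one exactly once, between these points.
\end{proof}

\section{Equilibrium on Arbitrary Networks}\label{apx:additional}

The same equations give a short proof of HKM's Proposition~1, under their cost condition. Their proof bounds row sums in the system for efforts, and we apply that idea to \eqref{eq:missing}.

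\begin{proposition}[Interior equilibrium on every network]
Let $n\ge2$ and $\phi>\underline\phi$. On every network, the system \eqref{eq:missing}--\eqref{eq:foc} has a unique solution. Its outputs and efforts are positive, and the second-order conditions hold.
\end{proposition}

\begin{proof}
The cost condition gives $n(n-1)t_l<(n^2-1)/(2n^2-3n+2)<1$ for every $l$. In particular $nt_l<1$, so the bracket in \eqref{eq:foc} is positive. Let $W_{kl}=(n-d_l)t_l$ for $l\in\N_{-k}$, and $W_{kl}=0$ otherwise. The matrix $\mathbf W$ is nonnegative with row sums below one. Hence $\mathbf z\mapsto\mathbf 1-\mathbf W\mathbf z$ is a contraction of $\mathbb R^n$ in the maximum norm, and it maps $[0,1]^n$ into $(0,1]^n$. It follows that $\mathbf I+\mathbf W$ is invertible and that $\mathbf z\coloneqq(\mathbf I+\mathbf W)^{-1}\mathbf 1$ is positive.

After substituting \eqref{eq:foc}, equation \eqref{eq:missing} says that $\mathbf q=u\mathbf z$, and \eqref{eq:demand} becomes
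\[
\alpha-\bar c=u\Bigl(1+\sum_{l}\bigl[1-(n-d_l)t_l\bigr]z_l\Bigr).
\]
Every summand is positive, so $u$ is uniquely determined and positive. The same then holds for all outputs and efforts.
\end{proof}

\end{document}
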